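\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\sv}{\bm{s}}
\newcommand{\pv}{\bm{p}}
\newcommand{\cv}{\bm{c}}
\newcommand{\gv}{\bm{g}}
\newcommand{\Cf}{C_f^{\otimes}}
\newcommand{\tnu}{\tilde{\nu}}

\title{Weighting the Gaps: A Short Convergence Proof\\
for Block Frank-Wolfe with Gap Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorem of
\citet{osokin} for the block-coordinate Frank-Wolfe (BCFW) method with gap
sampling, under the same assumptions and with the same constant. The key
observation is that the sampled block's share of the suboptimality, suitably
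weighted, is an \emph{unbiased estimator} of the whole suboptimality. First, we
obtain the theorem from the Cauchy-Schwarz inequality applied to this
estimator, with no step-size schedule and no guessed induction hypothesis.
Second, by changing the weight, we show that gap sampling always satisfies the
bound known for uniform sampling, whatever the curvatures of the blocks.
Finally, we recover the rates for uniform sampling and for caching from the
same argument.
\end{abstract}

\section{Introduction}

Training a structured support vector machine (SSVM) in the dual amounts to
minimizing a convex quadratic over a product of simplices, one per training
example. The block-coordinate Frank-Wolfe method (BCFW) of \citet{lacoste} is
designed for such domains. It draws one block uniformly at random and takes a
step of the algorithm of \citet{frank} inside that block.

The duality gap of the problem is a sum of block gaps. \citet{osokin} proposed
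to draw each block with probability proportional to its gap. Their main
convergence result bounds the expected error of this scheme in terms of how
unevenly the gaps and the curvatures are spread over the blocks. To prove it,
they average a descent inequality over the blocks, insert a step size tuned
both to the iteration number and to the current gaps, and verify the announced
bound by induction.

We take a different route. First, we bound the progress on the sampled block
by an inequality that has no free parameter. A weight that makes this block
representative of the whole problem then converts the inequality into the rate.

Second, we observe that any unbiased weight will do. The best one shows that
the guarantee for gap sampling is never worse than the one for uniform
sampling, which earlier analyses could establish only under conditions on the
gaps or the curvatures.

Finally, a constant weight gives the known rates for BCFW with uniform
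sampling, with or without a cache. These previously had inductive proofs of
their own.

\textbf{Contributions.} We provide
(i) a short, self-contained proof of Theorem~2 of \citet{osokin};
(ii) a stronger bound, which dominates the one for uniform sampling;
(iii) a common proof of the rates for uniform sampling and caching.
Like the original theorem, (i) and (ii) assume exact gaps. We do not treat stale
gap estimates or pairwise steps.

Section~\ref{sec:background} sets up the problem and the method.
Section~\ref{sec:gap} contains the complete proof of the main theorem, and
Sections~\ref{sec:dominance} and~\ref{sec:caching} state the two extensions,
whose proofs are in the appendix. Earlier work is discussed next to the result
that it concerns.

\section{Background}\label{sec:background}

\subsection{Block-separable problems}

We minimize a convex differentiable function $f$ over a product
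$\M=\M^{(1)}\times\dots\times\M^{(n)}$ of compact convex sets, and denote a
minimizer by $\al^*$. For the SSVM dual,
$f(\al)=\frac{\lambda}{2}\|A\al\|^2-\bm{b}^\top\al$ and each $\M^{(i)}$ is a
simplex, but we will not need this special form. We write $\al_{(i)}$ for block
$i$ of $\al$, $\al_{[i]}$ for this block padded with zeros, and $\nabla_{(i)}f$
for the corresponding partial gradient.

The \emph{curvature constant} $c_i=C_f^{(i)}\ge0$, assumed finite, is the
smallest number such that
\begin{equation}\label{eq:curv}
f\big(\al+\gamma(\sv_{[i]}-\al_{[i]})\big)\le f(\al)
-\gamma\langle\al_{(i)}-\sv_{(i)},\nabla_{(i)}f(\al)\rangle
+\tfrac{\gamma^2}{2}c_i
\end{equation}
for all $\al\in\M$, $\sv_{(i)}\in\M^{(i)}$ and $\gamma\in[0,1]$. We set
$\cv:=(c_i)_{i=1}^n$ and $\Cf:=\sum_i c_i$.

\subsection{Block-coordinate Frank-Wolfe method (BCFW)}

BCFW starts from a given $\al^{(0)}\in\M$. Iteration $k$ has three steps:
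\begin{enumerate}
\item draw a block $i$ at random;
\item find a corner $\sv_{(i)}\in\M^{(i)}$ minimizing
$\langle\sv_{(i)},\nabla_{(i)}f(\al^{(k)})\rangle$;
\item let $\al^{(k+1)}$ minimize $f$ over the points
$\al^{(k)}+\gamma(\sv_{[i]}-\al^{(k)}_{[i]})$, $\gamma\in[0,1]$.
\end{enumerate}
Ties are broken by an arbitrary deterministic rule, so all expectations below
are finite sums. We write $h_k:=f(\al^{(k)})-f(\al^*)$ and $H_k:=\E[h_k]$, and
$\E_k$ for the expectation conditioned on the draws made before iteration~$k$.

\subsection{Duality gap}

The \emph{block gaps} and the \emph{duality gap} are
\[
g_i(\al):=\max_{\sv_{(i)}\in\M^{(i)}}
\langle\al_{(i)}-\sv_{(i)},\nabla_{(i)}f(\al)\rangle\ge0,
\qquad g(\al):=\sum_{i=1}^n g_i(\al).
\]
We abbreviate $\gv^{(k)}:=(g_i(\al^{(k)}))_{i=1}^n$. By convexity,
\begin{equation}\label{eq:gap}
h_k\le\langle\al^{(k)}-\al^*,\nabla f(\al^{(k)})\rangle\le g(\al^{(k)}).
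\end{equation}

\subsection{Convergence of BCFW}

For the corner found in step~2, the inner product in~\eqref{eq:curv} equals the
block gap. The line search does at least as well as any fixed $\gamma$, so the
sampled block $i$ satisfies
\begin{equation}\label{eq:descent}
h_k-h_{k+1}\ge\gamma\,g_i(\al^{(k)})-\tfrac{\gamma^2}{2}c_i
\qquad\text{for all }\gamma\in[0,1].
\end{equation}
In particular, $h_{k+1}\le h_k\le h_0$. Inequalities~\eqref{eq:gap}
and~\eqref{eq:descent} are all that we use about BCFW. The following rate
serves only as a point of comparison; we reprove it in App.~\ref{app:lemma}.

\begin{theorem}[\citealp{lacoste}, Theorem~2]\label{thm:uniform}
If the blocks are drawn uniformly, then $H_k\le\frac{2n}{k+2n}(\Cf+h_0)$ for
all $k\ge0$.
\end{theorem}

\section{Weighted gaps in BCFW}

We apply one argument in three settings: gap sampling (Sec.~\ref{sec:gap}), its
comparison with uniform sampling (Sec.~\ref{sec:dominance}) and caching
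(Sec.~\ref{sec:caching}).

\subsection{Gap sampling}\label{sec:gap}

\paragraph{Motivation.}
At iteration $k$, \emph{gap sampling} draws block $i$ with probability
$p_i:=g_i(\al^{(k)})/g(\al^{(k)})$. Let us split the error $h_k$ among the
blocks in the same proportions. By~\eqref{eq:gap}, the share $p_ih_k$ of block
$i$ is at most its gap, so a step on this block makes progress that is
quadratic in the share. The share of the sampled block has mean
$\|\pv\|_2^2\,h_k$. Dividing it by $\|\pv\|_2^2$ therefore gives an unbiased
estimator of $h_k$.

\paragraph{Non-uniformity.}
\citet{osokin} measure the spread of a nonzero vector $\bm{x}\in\R^n_+$ by
$\chi(\bm{x}):=\sqrt{1+n^2v}$, where $v$ is the variance of the $n$ entries of
$\bm{x}/\|\bm{x}\|_1$. Since
$v=\|\bm{x}\|_2^2/(n\|\bm{x}\|_1^2)-1/n^2$, this is
$\chi(\bm{x})=\sqrt n\,\|\bm{x}\|_2/\|\bm{x}\|_1\ge1$. In our
notation,\footnote{If $g(\al^{(k)})=0$, then $h_k=0$, the method stays at
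$\al^{(k)}$, and $\pv$ is undefined. On this event we read as zero every
quantity built from $\pv$, including the ratio
$\chi(\cv)/\chi(\gv^{(k)})^3$. This convention gives the smallest
$\chi^\otimes$, hence the strongest form of Theorem~\ref{thm:gap}. If
$\cv=\bm{0}$, we set $\chi(\cv):=1$.}
\begin{equation}\label{eq:chi}
\frac{1}{\|\pv\|_2^2}\le n
\qquad\text{and}\qquad
\frac{\|\cv\|_2}{\|\pv\|_2^3}=n\,\Cf\,\frac{\chi(\cv)}{\chi(\gv^{(k)})^3}.
\end{equation}

\paragraph{Convergence.}
We can now state and prove the main theorem.

\begin{theorem}[\citealp{osokin}, Theorem~2]\label{thm:gap}
Run BCFW with gap sampling, using exact gaps. Let $\chi^\otimes$ satisfy
$\E\big[\chi(\cv)/\chi(\gv^{(k)})^3\big]\le\chi^\otimes$ for all $k$. Then, for
all $k\ge0$,
\[
\E\big[f(\al^{(k)})\big]-f(\al^*)\le\frac{2n}{k+2n}\big(\Cf\chi^\otimes+h_0\big).
\]
\end{theorem}

\begin{proof}
Let $i$ be the block drawn at iteration $k$, and set $u:=p_ih_k$,
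$q:=\|\pv\|_2^2$ and $\delta:=h_k-h_{k+1}$. By~\eqref{eq:gap},
$u\le g_i(\al^{(k)})$. If $u>0$, take $\gamma=u/(c_i+u)$ in~\eqref{eq:descent};
as $\gamma c_i\le u$, we get $\delta\ge\gamma u/2$. Hence, also when $u=0$,
\begin{equation}\label{eq:block}
u^2\le2\delta\,(c_i+u).
\end{equation}
Since $\E_k[u]=q\,h_k$, the Cauchy-Schwarz inequality and~\eqref{eq:block} give
\begin{equation}\label{eq:cs}
H_k^2=\Big(\E\Big[\frac uq\Big]\Big)^2
\le2\,\E[\delta]\;\E\Big[\frac{c_i+u}{q^2}\Big].
\end{equation}
By~\eqref{eq:chi}, the last factor is at most $D:=n(\Cf\chi^\otimes+h_0)$,
because
\begin{equation}\label{eq:moment}
\E_k\Big[\frac{c_i+u}{q^2}\Big]
=\frac{\langle\pv,\cv\rangle}{q^2}+\frac{h_k}{q}
\le\frac{\|\cv\|_2}{\|\pv\|_2^3}+nh_0 .
\end{equation}
Thus $H_kH_{k+1}\le H_k^2\le2D(H_k-H_{k+1})$. This says that $1/H_k$ grows by at
least $1/(2D)$ per iteration, as long as the error is positive. So either
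$H_k=0$ or, using $D\ge nh_0$,
\[
\frac1{H_k}\ge\frac1{h_0}+\frac{k}{2D}\ge\frac{2n+k}{2D}.\qedhere
\]
\end{proof}

\paragraph{Comparison with the original proof.}
The proof in \citet[App.~E]{osokin} first establishes an expected descent lemma
for step sizes that do not depend on the draw. It then substitutes the schedule
$\gamma=2n/\big(\chi(\gv^{(k)})^2(k+2n)\big)$ and checks by induction that the
announced bound survives one iteration. The schedule and the induction
hypothesis must be chosen to match each other and the final constant.

Inequality~\eqref{eq:cs} and a sum of reciprocals replace these three steps.
The step size in~\eqref{eq:block} involves only the sampled block and its
share, and it is automatically feasible. The weight $1/q$ is dictated by
unbiasedness, and the constant $D$ is computed, not guessed. The two proofs
share~\eqref{eq:gap}--\eqref{eq:chi} and the estimate
$\langle\pv,\cv\rangle\le\|\pv\|_2\|\cv\|_2$. Our weight
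$1/q=n/\chi(\gv^{(k)})^2$ also occurs as a factor in their schedule.

\paragraph{Related work.}
We know of no other proof of Theorem~\ref{thm:gap}.
\citet[Theorem~3.7]{perekrestenko} carry the result over to coordinate descent
for composite problems. The individual tools used above are standard. Summing
reciprocals of the expected error is classical for randomized coordinate
descent \citep{nesterov}; see also \citet[Lemma~4]{csiba}. For BCFW with uniform
sampling, \citet[Theorem~C.4]{lacoste} use a quadratic recurrence in their
refined analysis of the line search. \citet[Lemma~4.7]{beck} prove a quadratic
bound on the progress of one block by separating clipped from unclipped steps.
Damped steps of the type $u/(c_i+u)$ appear in the Frank-Wolfe analysis of
\citet{dvurechensky} for self-concordant functions. Unbiased reweighting is the
basic device of importance sampling; see \citet{stich} for its use in
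coordinate descent. Our contribution is to combine these tools
through~\eqref{eq:cs}.

\subsection{Comparison with uniform sampling}\label{sec:dominance}

\paragraph{Motivation.}
The factor $\chi^\otimes$ can be as large as $\sqrt n$, in which case
Theorem~\ref{thm:gap} is weaker than Theorem~\ref{thm:uniform}. However, the
weight $1/q$ in~\eqref{eq:cs} can be replaced by any other unbiased weight. It
may depend on the sampled block and on the curvatures, since it belongs to the
analysis and the algorithm never computes it.

\paragraph{Convergence.}
Choosing the best weight gives the following strengthening of
Theorem~\ref{thm:gap}, which we prove in App.~\ref{app:dominance}.

\begin{theorem}\label{thm:dominance}
Run BCFW with gap sampling, using exact gaps. Let $R:=\sum_i\sqrt{c_i}$, and let
$\bar\chi$ satisfy
$\E\big[\min\{1,\chi(\cv)/\chi(\gv^{(k)})^3\}\big]\le\bar\chi$ for all $k$.
Then, for all $k\ge0$,
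\[
H_k\le\frac{2}{k+2n}\,
\min\Big\{n\big(\Cf\bar\chi+h_0\big),\ \big(R+\sqrt{nh_0}\big)^2\Big\}.
\]
Moreover, $\limsup_{k\to\infty}kH_k\le2R^2$.
\end{theorem}

One can always take $\bar\chi=\min\{1,\chi^\otimes\}$, so gap sampling always
satisfies the bound of Theorem~\ref{thm:uniform}. This compares guarantees, and
makes no claim about the actual errors of the two methods on a given instance.
The constant $R^2$ lies between $\Cf$ and $n\Cf$. For example, suppose that one
block carries all the curvature and that the initial gaps are equal and
positive. The asymptotic bounds on $kH_k/2$ given by
Theorems~\ref{thm:uniform}, \ref{thm:gap} and~\ref{thm:dominance} are then
$n\Cf$, $n^{3/2}\Cf$ and $\Cf$, respectively.

\paragraph{Related work.}
\citet[App.~E]{osokin} suggested that a scheme would have to sample with
knowledge of the curvatures in order to always dominate the uniform bound.
Theorem~\ref{thm:dominance} shows that the gaps suffice. The comparison made by
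\citet{perekrestenko} likewise requires, in the worst case, sufficiently uneven
gaps. \citet{lepriol} prove dominance of gap sampling for the linear rate of
stochastic dual coordinate ascent, and point out that it had not been obtained
in general for BCFW. \citet{stich} obtain dominance for coordinate descent with
a distribution that uses the smoothness constants.

\subsection{Caching}\label{sec:caching}

\paragraph{Motivation.}
When step~2 of BCFW is expensive, one can store the corners found so far and
try them first. In the scheme of \citet{osokin}, the block $i$ is drawn
uniformly, and the stored corner with the largest \emph{slope}
$\langle\al^{(k)}_{(i)}-\sv_{(i)},\nabla_{(i)}f(\al^{(k)})\rangle$ is examined.
It replaces the corner of step~2 if its slope passes two thresholds. Only one
of them matters here: the slope must be at least $\tnu\,g(\al^{(k_0)})$, where
$\tnu\in(0,1]$ is a parameter and $k_0\le k$ is the last iteration at which the
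full gap was computed. The cache is not used before the first such computation.

\paragraph{Convergence.}
A constant weight recovers their rate (see App.~\ref{app:caching}).

\begin{theorem}[\citealp{osokin}, Theorem~3]\label{thm:cache}
BCFW with caching satisfies
$H_k\le\frac{2n}{\tnu k+2n}\big(\frac1{\tnu}\Cf+h_0\big)$ for all $k\ge0$.
\end{theorem}

\appendix
\section*{Supplementary Material}

\paragraph{Outline.}
Nothing below is needed for Theorem~\ref{thm:gap}.
\begin{description}
\item[Appendix~\ref{app:lemma}:] the argument of Section~\ref{sec:gap} with a
general weight, and Theorem~\ref{thm:uniform}.
\item[Appendix~\ref{app:dominance}:] the best weight for gap sampling, and
Theorem~\ref{thm:dominance}.
\item[Appendix~\ref{app:caching}:] a constant weight for caching, and
Theorem~\ref{thm:cache}.
\end{description}

\section{Weighted descent lemma}\label{app:lemma}

\begin{lemma}[Weighted descent lemma]\label{lem:weight}
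Let $H_k>0$. Suppose that for each iteration $j<k$, with sampled block $i$,
there are random variables $u,\omega\ge0$ and a number $D_j$ such that
\begin{enumerate}
\item[(a)] $h_j-h_{j+1}\ge\gamma u-\frac{\gamma^2}{2}c_i$ for all
$\gamma\in[0,1]$;
\item[(b)] $\E[\omega u]=H_j$;
\item[(c)] $\E[\omega^2(c_i+u)]\le D_j$.
\end{enumerate}
Then
\begin{equation}\label{eq:harmonic}
\frac1{H_k}\ge\frac1{h_0}+\sum_{j<k}\frac1{2D_j}.
\end{equation}
In particular, if $D_j=D\ge mh_0$ for all $j<k$ and some $m>0$, then
$H_k\le2D/(k+2m)$.
\end{lemma}

\begin{proof}
Taking $\gamma=0$ in~(a) shows that $h_{j+1}\le h_j$, so
$H_0\ge\dots\ge H_k>0$. Taking $\gamma=u/(c_i+u)$ when $u>0$ gives
$u^2\le2(h_j-h_{j+1})(c_i+u)$, as in~\eqref{eq:block}. By~(b), the
Cauchy-Schwarz inequality and~(c),
\[
0<H_jH_{j+1}\le H_j^2=\big(\E[\omega u]\big)^2\le2D_j\,(H_j-H_{j+1}).
\]
Hence $D_j>0$. Dividing by $2D_jH_jH_{j+1}$ and summing over $j<k$
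gives~\eqref{eq:harmonic}. The last claim follows from $1/h_0\ge m/D$.
\end{proof}

All our bounds on $H_k$ are trivial when $H_k=0$, so we assume $H_k>0$ whenever
we apply the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Take $u:=h_j\,g_i(\al^{(j)})/g(\al^{(j)})$, or zero if the gap vanishes, and
$\omega:=n$. Condition~(a) follows from~\eqref{eq:gap} and~\eqref{eq:descent}.
Under uniform sampling, $\E_j[\omega u]=h_j$ and
$\E_j[\omega^2(c_i+u)]=n(\Cf+h_j)$. We conclude by Lemma~\ref{lem:weight} with
$D=n(\Cf+h_0)$ and $m=n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dominance} (gap sampling dominates the
uniform bound)}\label{app:dominance}

\begin{proof}
Fix an iteration $j$, with sampling distribution $\pv$ and sampled block $i$,
and take $u:=p_ih_j$. Condition~(a) follows from~\eqref{eq:gap}
and~\eqref{eq:descent}. If $h_j=0$, set $\omega:=W:=0$. Otherwise set
\[
a_l:=c_l+p_lh_j,\qquad
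W:=\Big(\sum_l\frac{p_l^3}{a_l}\Big)^{-1},\qquad
\omega:=\frac{Wp_i}{a_i}.
\]
Here and below, sums run over the blocks $l$ with $p_l>0$, for which $a_l>0$.
Then
\[
\E_j[\omega u]=Wh_j\sum_l\frac{p_l^3}{a_l}=h_j,
\qquad
\E_j[\omega^2(c_i+u)]=W^2\sum_l\frac{p_l^3}{a_l}=W.
\]
So~(b) holds, and~(c) holds for any $D_j\ge\E[W]$. It remains to bound $W$ when
$h_j>0$.

The Cauchy-Schwarz inequality gives
$\big(\sum_lp_l^2\big)^2\le W^{-1}\sum_lp_la_l$. With the computation
in~\eqref{eq:moment} and with~\eqref{eq:chi}, this yields
\begin{equation}\label{eq:W1}
W\le n\Big(\Cf\,\frac{\chi(\cv)}{\chi(\gv^{(j)})^3}+h_0\Big).
\end{equation}
H\"older's inequality gives
\[
1=\sum_l\Big(\frac{p_l^3}{a_l}\Big)^{1/3}\big(\sqrt{a_l}\big)^{2/3}
\le W^{-1/3}\Big(\sum_l\sqrt{a_l}\Big)^{2/3},
\]
that is, $W\le(\sum_l\sqrt{a_l})^2$. We now use
$(\sum_l\sqrt{a_l})^2\le n\sum_la_l$ on the one hand, and
$\sqrt{a_l}\le\sqrt{c_l}+\sqrt{p_lh_j}$ with $\sum_l\sqrt{p_l}\le\sqrt n$ on
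the other, to get
\begin{equation}\label{eq:W2}
W\le n(\Cf+h_0)
\qquad\text{and}\qquad
W\le\big(R+\sqrt{nh_j}\big)^2 .
\end{equation}
By~\eqref{eq:W1} and~\eqref{eq:W2}, both $D=n(\Cf\bar\chi+h_0)$ and
$D=(R+\sqrt{nh_0})^2$ bound $\E[W]$. Both are at least $nh_0$, so
Lemma~\ref{lem:weight} with $m=n$ gives the first claim.

For the second claim, we may assume that $H_j>0$ for all $j$. As
$\E[\sqrt{h_j}]\le\sqrt{H_j}$, the second bound in~\eqref{eq:W2} allows the
choice $D_j=(R+\sqrt{nH_j})^2$. The first claim shows that $H_j\to0$, so
$D_j\to R^2$. By~\eqref{eq:harmonic},
\[
kH_k\le2\Big(\frac1k\sum_{j<k}\frac1{D_j}\Big)^{-1},
\]
and the right-hand side tends to $2R^2$, including when $R=0$.
\end{proof}

\paragraph{Comparison with fixed sampling.}
Suppose instead that blocks are drawn from a fixed distribution $\bm{\pi}$ with
positive entries. Keeping $u$ as in the proof of Theorem~\ref{thm:uniform} and
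taking $\omega=1/\pi_i$, the curvature term in~(c) becomes $\sum_ic_i/\pi_i$.
Its infimum over $\bm{\pi}$ is $R^2$, corresponding to
$\pi_i\propto\sqrt{c_i}$. Gap sampling thus reaches the leading constant that
this analysis gives for the best fixed distribution, without knowing the
curvatures.

\section{Proof of Theorem~\ref{thm:cache} (rate with a
cache)}\label{app:caching}

\begin{proof}
Fix an iteration $j$. For each block $l$, let $\tilde g_l\ge0$ be the slope of
the corner that the method would use if $l$ were drawn, and let
$\tilde g:=\sum_l\tilde g_l$. These numbers are determined by the past.
By~\eqref{eq:curv} and the line search, inequality~\eqref{eq:descent} holds with
$\tilde g_i$ in place of the block gap. In particular, the error never
increases.

As in \citet[App.~F]{osokin}, we have $\tilde g\ge\tnu h_j$. Indeed, if some
block would use its cache, then
$\tilde g\ge\tnu g(\al^{(k_0)})\ge\tnu h_{k_0}\ge\tnu h_j$ by~\eqref{eq:gap}.
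If none would, then $\tilde g=g(\al^{(j)})\ge h_j$.

Take $u:=\tnu h_j\,\tilde g_i/\tilde g$, or zero if $\tilde g=0$, and
$\omega:=n/\tnu$. Then $u\le\tilde g_i$, which gives~(a). Since $i$ is uniform,
\[
\E_j[\omega u]=h_j,
\qquad
\E_j[\omega^2(c_i+u)]=\frac n{\tnu}\Big(\frac{\Cf}{\tnu}+h_j\Big).
\]
Lemma~\ref{lem:weight} with $m=n/\tnu$ and $D=m(\Cf/\tnu+h_0)$ gives the stated
bound.
\end{proof}

\end{document}
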